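# Without 2-Regularity, γ-Safeguarded Anderson Acceleration Can Destroy Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a 2-regular singular root with a one-dimensional null space, Newton's method and the Levenberg-Marquardt method remain linearly convergent under depth-one Anderson acceleration with adaptive γ-safeguarding. We show that 2-regularity cannot be dropped. For each safeguarding parameter, and each Levenberg-Marquardt parameter of the form $\mu_0\|f\|^2$ with $\mu_0\ge0$, we construct a polynomial system in two unknowns with a single root, of multiplicity six. From every initial point in an explicit region adjoining the root, the unaccelerated method converges linearly, while the safeguarded method converges sublinearly. Its error eventually lies between $\exp(-3k/\log k)$ and $Ck^{-5}$, and the order $k^{-5}$ is attained. A loss occurs already at multiplicity three. For initial points in a parabolic neighborhood of the null space, we identify classes of such roots where the safeguarded method is faster, nearly as fast, and slower by a factor approaching $3/2$.

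## 1 Introduction

A root $x^*$ of $f:\mathbb R^n\to\mathbb R^n$ is singular if $f'(x^*)$ is not invertible. Such roots occur at bifurcation points, and Newton's method generally loses its quadratic convergence there. If $f$ is 2-regular along a null vector, Newton's method converges linearly in a starlike domain [5, 6]. The same holds for a class of perturbed Newton methods (pNMs) that includes the Levenberg-Marquardt method (LM) [8].

Anderson acceleration (AA) [1] is an attractive remedy because it needs no information about the singularity. For scalar equations, it makes Newton's method superlinearly convergent at multiple roots [11]. For systems, Dallas and Pollock [3] introduced γ-safeguarding to keep the iterates in a cone about the null space, and they also treated a class of higher order roots. An adaptive safeguard was developed in [4]. Dallas [2] extended the theory to pNMs. The safeguarded method converges linearly at 2-regular roots with a one-dimensional null space [2, Theorem 4.1], and it retains any order of convergence in $(1,2]$ [2, Theorem 4.2]. These results suggest that the safeguarded method might never be asymptotically worse than the pNM itself, whether or not the root is 2-regular.

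Our main result, Theorem 4.2, shows that this is false. Consider
$$f(t,y)=\big(Lt^6+t(y+t^2),\ y+t^2\big),\tag{1.1}$$
where $L$ is large in terms of the algorithmic parameters. From every point of an explicit region adjoining the root, Newton and LM converge linearly, and their safeguarded Anderson versions converge sublinearly. Reducing the error to $\mathrm{tol}$ takes $O(\log(1/\mathrm{tol}))$ unaccelerated steps. With acceleration, it takes at least a constant times $\log(1/\mathrm{tol})\log\log(1/\mathrm{tol})$ steps from every such point, and on the order of $\mathrm{tol}^{-1/5}$ steps from some of them.

Theorem 4.1 concerns roots of multiplicity three, the first case that 2-regularity excludes. It holds in any dimension $n\ge2$, for initial points close to the null space. Acceleration persists when an explicit constant $\kappa$, determined by the derivatives of $f$, is near zero. When $\kappa$ is large and negative, the safeguarded method needs about 50% more iterations than the pNM. Multiplicity three is the setting of nondegenerate symmetry-breaking pitchforks.

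The roots studied here are irregular in the sense of Griewank and Osborne [7]. Every cone about the null space contains points where $f'$ is singular, so the cone arguments of [2, 3, 4] do not apply. Griewank and Osborne analyzed unaccelerated Newton at irregular roots and found linear convergence, divergence and chaotic behavior. The idea of comparing the range component of the error with the square of the null component goes back to them, and we claim no novelty for the unaccelerated Newton rates in Theorem 4.1. Without a safeguard, AA is known to lower superlinear orders [13], to give no gain on certain linear iterations [9], and to cycle or diverge on certain contractions [10, 12]. We know of no earlier example in which γ-safeguarded AA turns linear convergence into sublinear convergence.

Section 2 specifies the pNMs. Section 3 recalls the safeguard and derives two identities for the iterates. Section 4 contains the theorems and their proofs.

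Throughout, $\|\cdot\|$ is the Euclidean norm, $x^*=0$, and the null space $N$ of $f'(0)$ is one-dimensional. All statements concern exact arithmetic. A quantity computed at $x_k$ carries the index $k$, so our $w_k$ is the $w_{k+1}$ of [2].

## 2 Perturbed Newton Methods

Fix $\mu_0\ge0$ and define
$$w(x)=\operatorname*{argmin}_{w}\ \|f(x)+f'(x)w\|^2+\mu_0\|f(x)\|^2\|w\|^2 .\tag{2.1}$$
By *the pNM* we mean the iteration $x_{k+1}=x_k+w(x_k)$. This is Newton's method if $\mu_0=0$. If $\mu_0>0$, it is LM with the parameter used in [2, Section 4.3].

The methods in this paper are invariant under orthogonal transformations of the domain and range. We may therefore write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $f=(f_1,f_2)$, where $f'(0)=\operatorname{diag}(0,S)$ and $S$ is invertible. Then $N$ is the $t$-axis, and $f$ is 2-regular along $N$ exactly when $\partial_t^2f_1(0)\ne0$. Set
$$q=\tfrac12S^{-1}\partial_t^2f_2(0),\qquad z=z(x)=y+t^2q .$$
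The parabola $z=0$ approximates the curve $f_2=0$. We write the step as $w(x)=(-a,h)$ and set $\xi=z+h-2taq$. Direct substitution gives
$$z(x+w(x))=a^2q+\xi.\tag{2.2}$$

## 3 Anderson Acceleration and Safeguarding

### 3.1 Adaptive γ-Safeguarding

The following is [2, Algorithm 5]. Our $\gamma_k$ is the safeguarded coefficient, written $\lambda\gamma_{k+1}$ there. If $w_k=w_{k-1}$, the least-squares coefficient is undefined and we take $\gamma_k=0$.

**Algorithm 1** (γAApNM$(1,r)$). Choose $x_0$ and $r\in(0,1)$. Set $w_0=w(x_0)$, $\gamma_0=0$ and $x_1=x_0+w_0$. For $k=1,2,\dots$:

1. Set $w_k=w(x_k)$, $\ \eta_k=\|w_k\|/\|w_{k-1}\|$ and $\beta_k=\min\{\eta_k,r\}\,\eta_k$.
2. Set $\hat\gamma=(w_k-w_{k-1})^Tw_k/\|w_k-w_{k-1}\|^2$.
3. If $\hat\gamma\ge1$, set $\gamma_k=0$. Otherwise, if $|\hat\gamma|/(1-\hat\gamma)>\beta_k$, set $\gamma_k=\beta_k/(\beta_k+\operatorname{sign}\hat\gamma)$. Otherwise set $\gamma_k=\hat\gamma$.
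4. Set $x_{k+1}=(1-\gamma_k)(x_k+w_k)+\gamma_k(x_{k-1}+w_{k-1})$.

Let $\chi_k$ be the cosine of the angle between $w_k$ and $w_{k-1}$. We omit the index $k$ in the next lemma.

**Lemma 3.1.** *If $\chi\eta\ge1$, then $\gamma=0$. If $\chi\eta<1$, then $\gamma/(1-\gamma)$ is the point of $[-\beta,\beta]$ nearest to*
$$G=\frac{\eta(\eta-\chi)}{1-\chi\eta},$$
*and $\gamma$ depends continuously on $(\eta,\chi)$. Moreover:*

*(a) We have $-r/(1-r)\le\gamma<1$ and $|\gamma|\le(1-\gamma)\min\{\eta^2,r\eta\}$. If $\gamma<0$, then $\eta<\chi$. If $\gamma>0$, then $\chi<\eta$ and $\chi\eta<1$.*

*(b) If $\eta\ge1$ and $\chi\eta<1$, then $1-\gamma=1/(1+r\eta)$.*

*(c) Let $\eta\le r$. Then $\gamma/(1-\gamma)=\eta^2$ if $\chi\le0$, and $\gamma/(1-\gamma)=-\eta^2$ if $\chi\ge2r/(1+r^2)$.*

*Proof.* The numbers $\hat\gamma$ and $1-\hat\gamma$ are the same positive multiple of $\eta^2-\chi\eta$ and $1-\chi\eta$, respectively. Together with step 3, this gives the first assertion and (a). Under the hypotheses of (b), we have $G\ge\eta>r\eta=\beta$. In (c) we have $\beta=\eta^2$. There $G\ge\eta^2$ is equivalent to $\chi\le0$, and $G\le-\eta^2$ is equivalent to $\chi\ge2\eta/(1+\eta^2)$. ∎

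By part (b), a long step is almost entirely discarded if it makes an obtuse angle with a much shorter preceding step.

### 3.2 The Anderson Step Near a Parabola

Let $\ell_k=t_k-t_{k+1}$ be the actual progress along $N$, and let $\Delta_k=a_k-a_{k-1}+\ell_{k-1}$.

**Lemma 3.2.** *The iterates satisfy*
$$\ell_k=(1-\gamma_k)a_k+\gamma_k(a_{k-1}-\ell_{k-1})=a_k-\gamma_k\Delta_k,\tag{3.1}$$
$$z_{k+1}=\zeta_{k+1}q+(1-\gamma_k)\xi_k+\gamma_k\xi_{k-1},\tag{3.2}$$
*where*
$$\zeta_{k+1}=(1-\gamma_k)a_k^2+\gamma_ka_{k-1}^2-\gamma_k(1-\gamma_k)\Delta_k^2,\tag{3.3}$$
*or equivalently*
$$\zeta_{k+1}=\ell_k^2+\gamma_k\ell_{k-1}(2a_{k-1}-\ell_{k-1}).\tag{3.4}$$
*Taking $\gamma_k=0$ gives the formulas for the first step and for the pNM.*

*Proof.* Equation (3.1) is the first component of step 4. For any points $x$ and $x'$,
$$z((1-\gamma)x+\gamma x')=(1-\gamma)z(x)+\gamma z(x')-\gamma(1-\gamma)(t-t')^2q .$$
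With (2.2), this gives (3.2) and (3.3). Squaring (3.1) gives
$$\ell_k^2=(1-\gamma_k)a_k^2+\gamma_k(a_{k-1}-\ell_{k-1})^2-\gamma_k(1-\gamma_k)\Delta_k^2,$$
and (3.4) follows. ∎

## 4 Convergence Analysis

In Sections 4.1 and 4.2, we first fix the algorithmic parameters, then $f$, and finally a small bound $\varepsilon$ on $t_0$. Constants in $O(\cdot)$ may depend on $f$ and the parameters, but not on $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\varepsilon\to0$.

### 4.1 Linear Convergence at Multiplicity Three

**Assumption 4.1.** The function $f$ is $C^4$ near $0$ and has the form described in Section 2, with $\partial_t^2f_1(0)=0$. With $b=\partial_t\nabla_yf_1(0)$, both $b^Tq$ and $L=\frac16\partial_t^3f_1(0)-b^Tq$ are nonzero.

For $y=O(t^2)$, Taylor expansion gives
$$f_1=Lt^3+t\,b^Tz+O(t^4),\qquad f_2=Sz+O(t^3).\tag{4.1}$$
Thus $f_1$ vanishes to order exactly three along the curve $f_2=0$. Define
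$$\kappa=\frac{b^Tq}{L},\qquad \sigma=\frac{\mu_0\|Sq\|^2}{(b^Tq)^2}.$$
For example, $f=(Lt^3+t(y+t^2),\,y+t^2)$ has $\kappa=1/L$ and $\sigma=\mu_0$.

We also need the map
$$\phi(\rho)=\frac23\cdot\frac{1-\min\{\rho,r\}}{1-\rho\min\{\rho,r\}}\qquad\text{on } I=[\tfrac13,\tfrac7{10}].$$
Its values lie in $[0.39,2/3)$. We have $|\phi'|\le3/8$ where $\rho<r$, and $|\phi'|\le(6\cdot0.51^2)^{-1}<2/3$ where $\rho>r$. Hence $\phi$ has a unique fixed point $\rho^*<2/3$. For $r\ge1/2$, it is $\rho^*=(\sqrt{33}-3)/6\approx0.457$.

**Theorem 4.1.** *Let $r\in(0,1)$, $\bar\sigma\ge0$ and $\delta>0$. There is a $K$ with the following property. Suppose that Assumption 4.1 holds, that $\sigma\le\bar\sigma$, and that $\kappa$ lies in one of the ranges below. Then there is an $\varepsilon>0$ such that both methods converge to $0$ whenever $0<t_0<\varepsilon$ and $\|y_0\|\le\varepsilon t_0^2$. Every limit point of $\|x_k\|^{1/k}$ is within $\delta$ of the value shown.*

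| Range of $\kappa$ | pNM | γAApNM$(1,r)$ |
|---|---|---|
| $-1/K\le\kappa\le1/K$ | $2/3$ | $\rho^*$ |
| $\kappa\ge K$ | $(2/3)^{1/2}$ | $(2/3)^{1/2}$ |
| $\kappa\le-K$ | $(2/3)^{1/2}$ | $(2/3)^{1/3}$ |

The proof uses the following expansion of the step.

**Lemma 4.1.** *Fix $M$. Suppose that $0<t<2\varepsilon$, $\|z-\zeta q\|\le\sqrt\varepsilon\,t^2$ and $|\zeta|\le Mt^2$. Suppose also that $u=\kappa\zeta/t^2$ satisfies $|3+u|\ge1$. Then for small $\varepsilon$, the step is well defined, $\xi=O(t^3)$, $h=O(t^2)$, and*
$$\frac at=\frac{3+u}{(3+u)^2+\sigma u^2}+o(1).$$

*Proof.* In addition to (4.1), we have
$$\partial_tf_1=3Lt^2+b^Tz+2t^2b^Tq+O(t^3),\qquad \nabla_yf_1=tb+O(t^2),$$
$$\partial_tf_2=2tSq+O(t^2),\qquad \partial_yf_2=S+O(t).$$
Parametrize $w$ by $a=t\alpha$ and $\xi=t^3v$. The objective in (2.1), divided by $t^6$, is then a quadratic polynomial in $(\alpha,v)$. Its coefficients differ by $o(1)$ from those of
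$$L^2\big[(1-(3+u)\alpha)^2+\sigma u^2\alpha^2\big]+\|Sv+p_0+\alpha p_1\|^2,$$
where $p_0$ and $p_1$ are bounded vectors depending on $x$. These polynomials have bounded coefficients and are uniformly strongly convex. The two minimizers therefore differ by $o(1)$. This gives the formula for $\alpha$ and $v=O(1)$. Finally, $h=\xi-z+2taq=O(t^2)$. ∎

*Proof of Theorem 4.1.* Here $c$ and $C$ denote positive constants depending only on $r$ and $\bar\sigma$. Put $\zeta_0=t_0^2$ and $M=81/(1-r)$. In the inductions below, $t_k<2\varepsilon$, and consecutive values of $t_k$ differ by a factor of at most $3$. Hence (3.2) and Lemma 4.1 give $z_{k+1}-\zeta_{k+1}q=O(t_{k+1}^3)$, so the hypothesis of Lemma 4.1 on $z$ propagates.

*Small $|\kappa|$.* Let $\rho_k=t_k/t_{k-1}$. We show by induction that $\rho_k\in I$ and $|\zeta_k|\le Mt_k^2$. The second bound implies $|a_k/t_k-1/3|\le C|\kappa|$. Since it holds for $k=0$, both claims hold for $k=1$.

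If they hold up to $k$, then $\chi_k=1-o(1)$ and $|\eta_k-\rho_k|\le C|\kappa|$. In Lemma 3.1 we then have $G=-\eta_k(1+o(1))<-\beta_k$, so $\gamma_k=-\beta_k/(1-\beta_k)$. Step 4 gives
$$|\rho_{k+1}-\phi(\rho_k)|\le C|\kappa|.$$
Thus $\rho_{k+1}\in I$. By (3.4), $|\zeta_{k+1}|\le t_k^2+|\gamma_k|t_{k-1}^2\le Mt_{k+1}^2$, which closes the induction. Since $\phi$ is a contraction, $\limsup|\rho_k-\rho^*|\le C|\kappa|$. For the pNM, the same argument applies with $\phi$ replaced by the constant $2/3$.

*Large $|\kappa|$.* Let $\theta=1/|\kappa|$. Consider an index $k$ with $t_k^2/5\le\zeta_k\le t_k^2$. Suppose that either $k=0$, or $t_k/4\le a_{k-1}\le t_k$ and $0\le\ell_{k-1}\le t_k$. Relabel this index as $0$ and write $t=t_0$.

By Lemma 4.1, $a_0$ has the sign of $\kappa$, and $c\theta t\le|a_0|\le C\theta t$. Lemma 3.1(a) gives $|\gamma_0|\le C\theta^2$. By (3.1) and (3.4), $|\ell_0|\le C\theta t$ and $|\zeta_1|\le C\theta^2t^2$. Hence $|u_1|\le C\theta$, and
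$$|a_1-t/3|\le C\theta t,\qquad \eta_1\ge c/\theta,\qquad \chi_1=\operatorname{sign}\kappa+o(1).$$
If $\kappa>0$, or if we run the pNM, then $\gamma_1=0$. In that case put $d=2$.

Otherwise, Lemma 3.1(b) gives $0<1-\gamma_1\le C\theta$. Then $|\ell_1|\le C\theta t$ and $|\zeta_2|\le C\theta^2t^2$, so $|a_2-t/3|\le C\theta t$. In that case put $d=3$.

Since $|\gamma_{d-1}|\le C$, equations (3.1) and (3.4) give, in both cases,
$$|\ell_{d-1}-t/3|\le C\theta t,\qquad |\zeta_d-t^2/9|\le C\theta t^2,\qquad |t_d-2t/3|\le C\theta t .$$
For large $K$, the index $d$ therefore satisfies the conditions imposed on the index $0$. Every $d$ steps multiply $t$ by a factor within $C\theta$ of $2/3$. Since $\|x_k\|=t_k(1+o(1))$, the theorem follows. ∎

**Remark 4.1.** The last two rows are unchanged if $\beta_k=\min\{\eta_k,r\}\eta_k^{p-1}$ with any $p\ge2$, as in [2, Corollary 4.1]. Their proof uses only that $\beta_k\le\min\{\eta_k^2,r\}$ for $\eta_k\le1$ and that $\beta_k\ge r\eta_k$ for $\eta_k\ge1$.

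### 4.2 Sublinear Convergence at Multiplicity Six

Now let $f$ be given by (1.1). Then $q=1$, $z=y+t^2$ and $f=(Lt^6+tz,\,z)$. The origin is the only root. Of the hypotheses on $f$ in [2, Assumption 4.1], only 2-regularity fails. Define
$$U=\{0<t<\varepsilon,\ t^3\le z\le2t^2\},\qquad V=\{0<t<\varepsilon,\ |y|\ge t\}.$$
The interior of $U$ contains the segment $\{(t,0):0<t<\varepsilon\}$ of $N$.

**Theorem 4.2.** *Let $r\in(0,1)$ and $\mu_0\ge0$. There are constants $L_0$ and $C$ such that, for every $L\ge L_0$ and every sufficiently small $\varepsilon$, the following hold.*

*(a) From every $x_0\in U$, the pNM converges to $0$, and $\|x_{k+2}\|/\|x_k\|\to5/6$.*

*(b) From every $x_0\in U$, γAApNM$(1,r)$ is well defined and, for all large $k$,*
$$\exp\Big(-\frac{3k}{\log k}\Big)\le\|x_k\|\le\frac{C}{k^5}.$$
*In particular, $\|x_k\|^{1/k}\to1$.*

*(c) For every $t_0\in(0,\varepsilon)$, there is a point $(t_0,y_0)\in U$ from which γAApNM$(1,r)$ satisfies $\liminf k^5\|x_k\|>0$.*

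*If $\mu_0=0$, then (a) and (b) also hold for every $x_0\in V$.*

We first describe the mechanism informally. A step of length comparable to $t$ requires $z=O(t^5)$, and it raises $z$ to order $t^2$. One further pNM step reduces $z$ to $O(t^6)$, so the next step is long again. The safeguard preserves this correction only to second order, which leaves $z$ of order $t^4$. Steps from there have length of order $t^2$, and they again produce $z$ of order $t^4$. Leaving this regime takes at least a constant times $\log\log(1/t)$ iterations.

In the proofs, $c$ and $C$ denote positive constants that depend only on $r$ and $\mu_0$, and **not on $L$**. We put $\theta=L^{-1/2}$. We take $L$ large and then $\varepsilon$ small without further comment. A point with $0<t<3\varepsilon$ is called

- *low* if $-Lt^5\le z\le Lt^4$,
- *high* if $Lt^4\le z\le2t^2$.

**Lemma 4.2.** *At a low or high point, let $D=6Lt^5+z$, $A=Lt^6/D$ and $\nu=\mu_0\|f\|^2/D^2$. Then the step is well defined, $0<A\le t/5$, $\nu=\mu_0z^2/D^2+O(t^2)\le\mu_0+o(1)$, and*
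$$a=\frac{A+2\nu tz}{1+\nu}+O(tA),\qquad \xi=O(t^6).\tag{4.2}$$

*(a) At a low point, $a=(1+O(t))A/(1+\nu)$ and $w=a\,(-1,\ 2t+O(t^2))$.*

*(b) At a high point, $0<a\le(1+o(1))t^2$, and*
$$\|w\|^2=a^2+z^2+O(t^6),\qquad \|w\|\le3t^2,\qquad \|w\|\le C(z+Lt^6/z).$$

*(c) Let $x$ be high with $z^2\ge\frac35Lt^5$, and let $x'$ be low with $t-6t^2\le t'\le3t$. Then $w(x)^Tw(x')<0$.*

*Proof.* We have $D\ge5Lt^5$, $|z|\le D=O(t^2)$ and $|f_1|\le tD$. This gives the claims about $A$ and $\nu$. The Jacobian
$$f'=\begin{pmatrix}D+2t^2&t\\2t&1\end{pmatrix}$$
has determinant $D>0$, and $f+f'w=(F,\xi)$ with $F=D(A-a)+t\xi$. The normal equations for (2.1) are
$$(D+2t^2)F+2t\xi=\nu D^2a,\qquad tF+\xi=-\nu D^2h.$$
They give $F=\nu D(a+2th)$ and $\xi=-\nu D\,[t(a+2th)+Dh]$. Since $h=-z+2ta+\xi$, we obtain $h=-z+O(t|a|+t^4|z|)$. Comparing the two expressions for $F$ gives
$$(1+\nu)a=A+2\nu tz+O(t^2|a|+t^3|z|).$$
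Since $t^2|z|=O(t^4)=O(A)$, this proves the formula for $a$. It follows that $Da=O(t^5)$ and $h=O(t^2)$, so $\xi=O(t^6)$.

At a low point, $A\ge t^2/(1+6t)$ and $z=O(t^4)$, which gives (a). At a high point, $A\le Lt^6/z\le t^2$ and $taz=O(t^6)$. Together with $h=-z+2ta+\xi$, this gives (b).

In (c) we have $A\le\frac53tz$, so
$$a\le\Big(2-\frac1{3(1+\mu_0)}+o(1)\Big)tz,\qquad h=-(1+o(1))z .$$
By (a), $w(x')$ is a positive multiple of $(-1,\psi)$ with $\psi\ge(2-o(1))t$. Hence $a+\psi h<0$. ∎

By (3.2) and (4.2), $z_{k+1}=\zeta_{k+1}+O(t^6)$ in all that follows.

We group the iterations into cycles. An index $k$ is a *start* if $x_k$ is high, $t_k<\varepsilon$, and either $k=0$ or the point $x_{k-1}$ is low with
$$\tfrac13a_{k-1}\le\ell_{k-1}\le\tfrac32a_{k-1},\qquad \tfrac12\ell_{k-1}^2\le z_k\le2\ell_{k-1}^2.\tag{4.3}$$
In the next two lemmas we relabel a given start as $0$. Its predecessor, if there is one, has index $-1$. We write
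$$t=t_0,\qquad W=\|w_0\|,\qquad \Lambda=\min\{t,\ Lt^6/W^2\}\ge Lt^2/9 .$$

**Lemma 4.3.** *There is a $d\in\{2,3\}$ such that $d$ is a start and $|t_i-t|\le Ct^2$ for $0\le i<d$. Moreover,*
$$\sqrt{z_d}\ge c\Lambda,\qquad \tfrac13\sqrt{z_d}\le t-t_d\le\min\{3\sqrt{z_d},\ t/2\}.$$

*Proof.* **The step from $x_0$.** Suppose there is a predecessor. By (4.3), $t<t_{-1}\le3t$ and $a_{-1}\ge t^2/(3\theta)$. Hence
$$\eta_0\le W/a_{-1}\le9\theta,\qquad |\Delta_0|\le a_{-1}.$$
Lemma 3.1(a) gives $|\gamma_0|a_{-1}^2\le(1-\gamma_0)W^2$ and $1-\gamma_0\le3/2$. If there is no predecessor, then $\gamma_0=0$. In either case, (3.1) gives
$$|\ell_0-a_0|\le C\theta W,\qquad |\ell_0|\le6t^2.\tag{4.4}$$
By (3.3), $\zeta_1\le4W^2$. Equation (3.3) also gives
$$0\le\zeta_1\le a_0^2+W^2\qquad\text{if }\gamma_0\ge0,\tag{4.5}$$
and, using $W^2=a_0^2+z_0^2+O(t^6)$,
$$\zeta_1\ge|\gamma_0|\Delta_0^2-\tfrac32z_0^2+O(t^6)\qquad\text{if }\gamma_0<0.\tag{4.6}$$
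If $\gamma_0<0$, then $\chi_0>0$, so $z_0^2<\frac35Lt^5$ by Lemma 4.2(c). In all cases, therefore,
$$-\tfrac9{10}Lt^5+O(t^6)\le z_1\le4W^2+O(t^6).$$
Thus $x_1$ is low. Lemma 4.2(a) gives $a_1\ge c\Lambda$, and so $\eta_1\ge cL$.

**The step from $x_1$.** If $\chi_1\eta_1\ge1$, put $d=2$. Then $\gamma_1=0$, $\ell_1=a_1$ and $z_2=\ell_1^2+O(t^6)$, so (4.3) holds at $d$.

Otherwise put $d=3$. By Lemma 3.1(b),
$$(1-\gamma_1)a_1=\frac{a_1W}{W+r\|w_1\|}.$$
Since $\|w_1\|=(1+o(1))a_1$, equations (3.1) and (4.4) give $|\ell_1-W/r|\le C\theta W$. By (3.4), $\zeta_2=\ell_1^2+\gamma_1(a_0^2-(a_0-\ell_0)^2)$. Hence
$$(1-C\theta)W^2/r^2\le\zeta_2\le CW^2.\tag{4.7}$$
Thus $x_2$ is low, $a_2\ge c\Lambda$, and $0<\ell_1\le C\theta\min\{a_1,a_2\}$.

**The step from $x_2$, when $d=3$.** By Lemma 4.2(a), $\chi_2=1-o(1)$ and $\eta_2=(1+o(1))a_2/a_1$. Lemma 3.1(a) gives $|\gamma_2|\le C\min\{1,\eta_2\}$. Set $P=1-\gamma_2+\gamma_2/\eta_2$. Then (3.1) and (3.4) yield
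$$|\ell_2-Pa_2|\le C\theta a_2,\qquad |z_3-\ell_2^2|\le C\theta a_2^2.\tag{4.8}$$
We bound $P$ using Lemma 3.1(a).

- If $\gamma_2=0$, then $P=1$.
- If $\gamma_2>0$, then $\chi_2<\eta_2<1/\chi_2$, so $P=1+o(1)$.
- If $\gamma_2<0$, then $\eta_2<1$ and $|\gamma_2|\le\eta_2^2/(1-\eta_2^2)$, so $\frac12<\frac1{1+\eta_2}\le P\le1$.

In each case, (4.8) shows that (4.3) holds at $d$.

**The end of the cycle.** For either value of $d$, we have $c\Lambda\le\ell_{d-1}\le t/3$, and
$$|t-t_d-\ell_{d-1}|\le Ct^2\le\tfrac12\ell_{d-1}.$$
With (4.3), this gives the stated inequalities. Finally, $cL^2t^4\le z_d\le2t^2/9$ and $t/2\le t_d<t$. Hence $x_d$ is high, and $d$ is a start. ∎

We next need upper bounds on the progress made in a cycle. Call a start $k$ *separated* if it has a predecessor and $|\Delta_k|\ge a_k$. A cycle with $d=2$ ends at a separated start, because $\ell_1=a_1$ gives $\Delta_2=a_2$.

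**Lemma 4.4.** *(a) If $z_0\ge t^{49/20}$, then $d=3$, every Anderson step of the cycle has $\chi_i\eta_i<1$, and*
$$cLt^6/z_0^2\le\sqrt{z_3}\le CLt^6/z_0^2 .$$
*If the start $0$ also has a predecessor, then the start $3$ is separated.*

*(b) If the start $0$ is separated and $X:=\sqrt{z_0}/t^2\le t^{-1/20}$, then $d=2$ and $\sqrt{z_2}/t_2^2\le X^{10}$.*

*Proof.* (a) Here $t^5=o(z_0^2)$, so $a_0=O(tz_0)$ and $W=(1+o(1))z_0$. Lemma 4.2(c) gives $\chi_1<0$, so $d=3$. By (4.7),
$$(1-C\theta)z_0^2/r^2\le z_2\le Cz_0^2 .$$
Hence $a_2\le CLt^6/z_0^2$. With (4.3), this gives the upper bound on $\sqrt{z_3}$. The lower bound follows from Lemma 4.3.

If there is no predecessor, then $z_1=a_0^2+O(t^6)=O(t^6)$. Thus $a_1\ge ct$ and $\eta_2=o(1)$, which completes this case.

Suppose there is a predecessor. Lemma 4.2(c) gives $\chi_0<0$, so $\gamma_0=\eta_0^2/(1+\eta_0^2)$ by Lemma 3.1(c). By (3.4) and (4.3), $\zeta_1\ge\frac59\gamma_0a_{-1}^2$. Since $\eta_0a_{-1}=(1+o(1))z_0$, this and (4.5) give
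$$\tfrac12z_0^2\le z_1\le(1+o(1))z_0^2 .$$
At $x_1$ and $x_2$ we therefore have $D=(1+o(1))z$ and $\nu=\mu_0+o(1)$. Consequently,
$$\eta_2=(1+o(1))z_1/z_2\in[c,r].$$
Lemma 3.1(c) now gives $P=1/(1+\eta_2)\le1-c$. By (4.8), $a_2-\ell_2\ge ca_2\ge3t^2\ge2a_3$. Hence $\Delta_3\le-a_3$, so the start $3$ is separated.

(b) Now $z_0=X^2t^4$. By (4.2), $a_0\ge cLt^2/X^2$ and $h_0=o(a_0)$. Thus $\chi_0$ and $\chi_1$ are both $1-o(1)$. Since $\eta_1\ge cL$, we have $d=2$.

By (4.3), $a_{-1}\le CXt^2$, so $\eta_0\ge cL/X^3$. Lemma 3.1(c) gives $\gamma_0\le-\eta_0^2$. We have $z_0^2=O(t^6)$ and $t^4X^{-10}\ge t^{9/2}$. Separation and (4.6) therefore give
$$z_1\ge\eta_0^2a_0^2+O(t^6)\ge cL^4t^4X^{-10}.$$
Hence $\sqrt{z_2}\le2a_1\le CL^{-3}X^{10}t^2\le X^{10}t_2^2$. ∎

*Proof of Theorem 4.2.* **Part (a).** Let $x_0\in U$. By (4.2), $a_0=O(t_0^3)$, so $z_1=O(t_0^6)$. Then $a_1=(1+O(t_0))t_0/6$, and
$$t_1=t_0+O(t_0^3),\qquad t_2=\tfrac56t_0+O(t_0^2),\qquad z_2=\tfrac1{25}t_2^2+O(t_0^3).$$
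Thus $x_2\in U$, and (a) follows by induction.

**Part (b), upper bound.** Every point of $U$ is high. Lemma 4.3 therefore gives starts $k_0<k_1<\cdots$ with gaps $2$ or $3$. Put $\tau_j=t_{k_j}$ and $s_j=\sqrt{z_{k_j}}$. For $k_j\le k<k_{j+1}$ we have $\tau_j/2\le\|x_k\|\le2\tau_j$. Also,
$$\tfrac13s_j\le\tau_{j-1}-\tau_j\le\min\{3s_j,\ \tau_{j-1}/2\}.\tag{4.9}$$
Lemmas 4.2(b) and 4.3 give
$$s_{j+1}\ge c\min\Big\{\tau_j,\ \frac{L\tau_j^6}{s_j^4},\ \frac{s_j^4}{L\tau_j^6}\Big\}.$$
The last entry is at least $\sqrt L\,s_j$, because $s_j\ge\sqrt L\,\tau_j^2$. Hence $Y_j=s_j\tau_j^{-6/5}$ satisfies
$$Y_{j+1}\ge\min\{c_1,\ c_1Y_j^{-4},\ 2Y_j\}$$
for some $c_1\in(0,1)$ depending only on $r$ and $\mu_0$.

Let $\Phi_j=\max\{0,\log(c_1/Y_j)\}$. If $Y_j\le c_1/2$, then $\Phi_{j+1}\le\Phi_j-\log2$. Otherwise $\Phi_{j+1}\le4Y_j$. In both cases,
$$\Phi_{j+1}\le\Phi_j-\log2+CY_j .$$
Summing gives $C\sum_{j=1}^JY_j\ge J\log2-\Phi_1$. By (4.9) and the mean value theorem,
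$$cY_j\le\tau_j^{-1/5}-\tau_{j-1}^{-1/5}\le Y_j.\tag{4.10}$$
Thus $\tau_J^{-1/5}\ge cJ$ for large $J$, which proves the upper bound.

**Part (b), lower bound.** Put $T_j=\log(1/\tau_j)$ and $X_j=s_j/\tau_j^2$. Call $j\ge1$ *long* if $s_j\ge\tau_j/T_j$.

If $j$ is long, Lemma 4.4(a) applies at $k_j$. It shows that $k_{j+1}$ is separated and that $X_{j+1}\le CLT_j^4\le T_j^5$. For $0\le i\le\frac13\log T_j$ we have $10^i\le T_j^{4/5}$, and hence
$$T_j^{5\cdot10^i}\le e^{T_j/20}\le\tau_{j+1+i}^{-1/20}.$$
Induction with Lemma 4.4(b) gives $X_{j+1+i}\le T_j^{5\cdot10^i}$ for all these $i$. None of the indices $j+1+i$ is long, since each has $s\le\tau^{39/20}$. The next long index therefore exceeds $j+\frac13\log T_j$. It follows that
$$\sum_{j\le J,\ j\text{ long}}\log T_j\le3J+\log T_J .$$

By (4.9), $T_j-T_{j-1}\le\min\{\log2,\ 3s_j/\tau_j\}$. Moreover,
$$T_j\log T_j-T_{j-1}\log T_{j-1}\le(1+\log T_j)(T_j-T_{j-1}).$$
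The right side is at most $\log T_j$ if $j$ is long, and at most $1$ otherwise. Summing gives
$$(T_J-1)\log T_J\le T_0\log T_0+4J .$$
Hence $\limsup T_J(\log J)/J\le4$. Since $k_J\ge2J$,
$$\limsup_{k\to\infty}\frac{\log k}{k}\,\log\frac1{\|x_k\|}\le2,$$
which proves the lower bound.

**Part (c).** By Lemma 4.4(a), there is a $B\ge1$, independent of $\varepsilon$, such that
$$B^{-1}Y_j^{-4}\le Y_{j+1}\le BY_j^{-4}\tag{4.11}$$
whenever $s_j^2\ge\tau_j^{49/20}$. Let $E=[1/(2B),2B]$. This condition holds whenever $Y_j\in E$, because $s_j^2=Y_j^2\tau_j^{48/20}$.

Fix $t_0$, and parametrize the initial points by $Y_0\in E_0:=E$. All of these points lie in $U$. Suppose that $E_j\subset E_0$ is a compact interval on which $Y_0,\dots,Y_j$ take values in $E$, and that $Y_j(E_j)=E$.

By Lemma 4.4(a), the first $j+1$ cycles have length three throughout $E_j$, and $\chi\eta<1$ at each of their Anderson steps. By Lemma 3.1, $Y_{j+1}$ is continuous on $E_j$. By (4.11), it takes values on both sides of $E$. Hence some compact interval $E_{j+1}\subset E_j$ satisfies $Y_{j+1}(E_{j+1})=E$.

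A point of $\bigcap_jE_j$ has $Y_j\le2B$ for all $j$. Then (4.10) gives $\tau_J^{-1/5}\le t_0^{-1/5}+2BJ$, which proves (c).

**Initial points in $V$.** Let $\mu_0=0$. Then $\xi=0$ and $a=Lt^6/D$ wherever $D\ne0$. For $x_0\in V$ this gives
$$a_0=O(t_0^5),\qquad \|w_0\|\ge(1-o(1))t_0,\qquad z_1=O(t_0^{10}),\qquad a_1=(1+o(1))t_0/6.$$
The pNM therefore has $x_2\in U$.

For γAApNM$(1,r)$ we have $\eta_1\le1/5$, so $|\gamma_1|\le1/24$. By Lemma 3.2, $\ell_1=(1-\gamma_1)a_1$ and $z_2=\ell_1^2+O(t_0^{10})$. Hence $2$ is a start, and the proof of (b) applies with $k_0=2$. ∎

**Remark 4.2.** A natural repair is to set $\gamma_k=0$ whenever $\eta_k\ge1$, so that no long step is discarded. This removes the factor $3/2$ in Theorem 4.1, since its proof then always has $d=2$. However, Theorem 4.2(b) still holds for the repaired method. Every cycle has $d=2$ and ends at a separated start. For a start with a predecessor and $z_0\ge t^{49/20}$, the bound $z_1\ge z_0^2/2$ from Lemma 4.4(a) gives $\sqrt{z_2}\le CLt^6/z_0^2$. The proof of (b) uses nothing else from that part of the lemma.

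### 4.3 Special Case: Symmetry-Breaking Bifurcations

Symmetry can force 2-regularity to fail. Suppose that $f(\Sigma x)=\Sigma f(x)$ for a linear involution $\Sigma$, and that $N$ is spanned by a vector $v^*$ with $\Sigma v^*=-v^*$. Then $f'(0)$ commutes with $\Sigma$ and is injective on its fixed space, so it maps that space onto itself. The vector $f''(0)(v^*,v^*)$ is fixed by $\Sigma$. It therefore lies in the range of $f'(0)$, and $f$ is not 2-regular along $v^*$.

At a symmetry-breaking point of this kind, [2, Theorem 4.1] never applies. The example following Assumption 4.1 has the symmetry $(t,y)\mapsto(-t,y)$, so all three rows of Theorem 4.1 occur at such points. The channel flow in [2, Section 5.2] also loses a reflection symmetry at its bifurcation. We have not computed $\kappa$ for that problem.

## 5 Conclusion

The guarantees for γ-safeguarded Anderson acceleration of Newton and LM do not extend to all isolated roots with a one-dimensional null space, even for polynomial systems in two unknowns. At multiplicity three, from initial points near the null space, the method can be faster than the pNM, or slower by a factor approaching $3/2$. At multiplicity six, it can converge sublinearly from an entire region where the pNM converges linearly, with exact worst-case order $k^{-5}$ over that region.

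These results are asymptotic, and we have not estimated $\varepsilon$. They concern the adaptive safeguard at depth one, and we do not claim that the example (1.1) is stable under perturbation. We leave open whether linear convergence can be lost below multiplicity six, whether the order $k/\log k$ in the lower bound is attained, and whether Theorem 4.2 has an analogue for the exponents $p>2$ of Remark 4.1.
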